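# A Short Proof of Identifiability for Finite Alphabet Linear Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behr and Munk proved that linear mixtures of finite alphabet sources are identifiable if the sources are separable and the weights distinguish all alphabet vectors. We derive their theorem from one observation: the smallest weight that two factorizations do not share would be a combination of weights that they do share. The proof needs no reconstruction algorithm and no enumeration of mixture values, and the number of sources may be unknown. The same lemma handles several mixtures and weights of both signs. In the signed case it determines exactly which alphabets are admissible.

**Index Terms.** Blind source separation, finite alphabet, identifiability, separability.

## I. Introduction

### A. Problem description

A signal $x=aS$ is observed. The row vector $a$ of mixing weights and the source matrix $S$ are unknown, but the entries of $S$ belong to a known finite set $\Omega\subset\mathbb R$. The question is when $x$ determines both factors.

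The central result of Behr and Munk [1, Theorem IV.1] answers this with two conditions. Different alphabet vectors must give different mixture values, and each source must at some time be the only one above the lowest letter, by exactly one letter. Their results on Markov sources, signed weights and an unknown number of sources build on this theorem. The purpose of this note is to give it a simpler proof.

### B. Related Work

The proof in [1] extends a method of Diamantaras and Chassioti [4] for binary sources. It lists all $|\Omega|^N$ possible mixture values of $N$ sources in positional notation. One lemma computes an initial block of this list from the weights already found. A second lemma locates the next weight by a case distinction, and an induction alternates the two. Signed weights are treated by a separate and longer induction.

Perturbation versions were later obtained by Behr, Holmes and Munk [3, Theorem 1.4] and by Behr and Munk [2, Theorem 2.2]. Both fix the number of sources, and the second requires gaps between the norms of the weight vectors. As we recall them, their proofs compare two factorizations by induction along the ordered weights.

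We share with this work the idea of comparing two factorizations, and the fact that a weight cannot contribute to a value smaller than itself. The simplification is to regard the weights as two unordered sets which generate each other, and to examine just one element of their symmetric difference. No weight has to be computed or matched with a partner, so the same argument serves for scalar, vector and signed weights. It is modelled on the classical proof that a numerical semigroup has only one minimal generating set (see [6]). That result does not apply directly, because combinations with coefficients in a finite alphabet are not closed under addition.

The term "separable" follows [2], [3] and comes from nonnegative matrix factorization [5]. None of our proofs relies on a cited result.

### C. Organisation of the paper

Section II fixes the model, and Section III contains the whole proof of the main theorem. Sections IV and V treat several mixtures and signed weights. Section VI considers competing factorizations that violate the hypotheses, and Section VII concludes. Two supplementary proofs are in the Appendix.

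## II. Problem Statement

Let $\Omega=\{\omega_1<\dots<\omega_k\}$ with $k\ge2$, and let

$$\mathcal A_N=\Big\{a\in\mathbb R^N:\ 0<a_1<\dots<a_N,\ \sum_n a_n=1\Big\}.$$

A *factorization* of $x\in\mathbb R^T$ is a pair $(a,S)\in\mathcal A_N\times\Omega^{N\times T}$ with $x=aS$. As in [1], the *alphabet separation boundary* is

$$ASB(a)=\min_{w\ne w'\in\Omega^N}|aw-aw'|.$$

Thus $ASB(a)>0$ means that $w\mapsto aw$ is injective on $\Omega^N$.

The matrix $S$ is *separable* if, for every $r\le N$, some column has $\omega_2$ in position $r$ and $\omega_1$ elsewhere. This is assumption A3 of [1]. The positions of these columns are not known.

**Definition 2.1.** A class of pairs $(a,S)$ is *identifiable* if no two of its members have the same product $aS$.

This is the sense in which [1, Theorem IV.1] is proved, and in which its authors explicitly restate it in [2, Theorem 2.1]: both factorizations satisfy the hypotheses. Read literally, Definition II.1 of [1] also admits competitors that do not satisfy them. Under that reading the theorem is false.

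**Example 2.2.** Let $\Omega=\{0,1\}$. Then

$$
\frac{(3,5,6,7)}{21}
\begin{pmatrix}1&0&0&0&1\\0&1&0&0&1\\0&0&1&0&1\\0&0&0&1&1\end{pmatrix}
=
\frac{(2,3,4,12)}{21}
\begin{pmatrix}0&1&1&0&1\\1&1&0&1&1\\0&0&1&1&1\\0&0&0&0&1\end{pmatrix}.
$$

The left source matrix is separable. The left weights have positive $ASB$, since the subset sums of $\{3,5,6,7\}$ are the sixteen numbers $0,3,5,6,\dots,16,18,21$. Nevertheless there is a second factorization, which is not separable.

Here $\{3,5,6,7\}$ is a Conway–Guy set (see [8]). It is known that the subset sums of a few generators can contain a larger set with distinct subset sums [7].

## III. The Sufficient Identifiability Criterion

The following statement contains Theorem IV.1 of [1], where $N=N'$, and its extension to an unknown number of sources [1, Theorem VIII.1].

**Theorem 3.1.** *Let $(a,S)$ and $(b,R)$ be factorizations of $x$ with $N$ and $N'$ sources. Suppose that $ASB(a)>0$, $ASB(b)>0$, and that $S$ and $R$ are separable. Then $N=N'$, $a=b$ and $S=R$.*

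Fix a set of coefficients $D$ with $0\in D\subset\{0\}\cup[1,\infty)$. For a finite set $F\subset[0,\infty)^P$, let $\langle F\rangle$ be the set of all sums $\sum_{f\in F}w_ff$ with $w_f\in D$. Call $F$ *irredundant* if no $f\in F$ lies in $\langle F\setminus\{f\}\rangle$. Vectors are compared coordinatewise. Only $P=1$ is needed in this section.

**Lemma 3.2.** *If $F$ and $G$ are irredundant, $F\subset\langle G\rangle$ and $G\subset\langle F\rangle$, then $F=G$.*

*Proof.* Otherwise let $c$ be minimal among the elements that belong to just one of the two sets, say $c\in F\setminus G$. Write $c=\sum_{g\in G}w_gg$ with $w_g\in D$. Every $g$ with $w_g\neq0$ satisfies $g\le c$ and $g\ne c$, so it belongs to $F$ by minimality. Hence $c\in\langle F\setminus\{c\}\rangle$, a contradiction. ∎

*Proof of Theorem 3.1.* Apply $y\mapsto(y-\omega_1)/(\omega_2-\omega_1)$ to all letters and observations. Since the weights sum to one, this preserves both factorizations and the hypotheses. So we may assume $\omega_1=0$ and $\omega_2=1$.

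Take $D=\Omega$, and let $F$ and $G$ be the sets of entries of $a$ and $b$. By separability, every element of $F\cup G$ is an entry of $x$, so it lies in both $\langle F\rangle$ and $\langle G\rangle$. Both sets are irredundant, since a redundant weight would be the mixture value of two different alphabet vectors. Lemma 3.2 gives $F=G$, that is, $N=N'$ and $a=b$. Now $aS=aR$ and $ASB(a)>0$ give $S=R$. ∎

**Remark 3.3.** The recovery rule of [1], [4] is not needed above, but it follows from the same facts. With $\omega_1=0$, $\omega_2=1$ and $\langle\emptyset\rangle=\{0\}$, it reads

$$a_r=\min\big(\{x_1,\dots,x_T\}\setminus\langle\{a_1,\dots,a_{r-1}\}\rangle\big).$$

Indeed, $a_r$ belongs to this set by separability and irredundancy, and an observation below $a_r$ involves none of $a_r,\dots,a_N$.

## IV. Multiple Linear Mixtures

For $P$ mixtures the weights form a nonnegative $P\times N$ matrix $A$ whose rows sum to one. Again, $ASB(A)>0$ means that $w\mapsto Aw$ is injective on $\Omega^N$.

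**Theorem 4.1.** *Let $A$ and $B$ be such matrices with positive $ASB$, possibly with different numbers of columns. If $AS=BR$ with separable $S$ and $R$, then $(A,S)$ and $(B,R)$ agree up to a permutation of the sources.*

*Proof.* Repeat the proof of Theorem 3.1 with $F$ and $G$ the sets of columns of $A$ and $B$. Each matrix has pairwise different columns because its $ASB$ is positive. ∎

In [1, Section VI] the columns have strictly increasing $\ell_1$-norms, which forces the permutation to be the identity. Theorem 4.1 also allows columns of equal norm.

## V. Arbitrary Mixing Weights

Now let $a_1<\dots<a_N$ be real numbers with no condition on their signs or sum. If $ASB(a)>0$, none of them is zero. The vectors $u,v\in\Omega^N$ that minimize and maximize $w\mapsto aw$ are then given by

$$(u_n,v_n)=\begin{cases}(\omega_1,\omega_k),&a_n>0,\\(\omega_k,\omega_1),&a_n<0.\end{cases}$$

Call $(a,S)$ *two-sided separable* if the columns of $S$ include $u$, $v$, and every vector obtained from one of them by moving a single entry to the adjacent letter. This is the hypothesis on the sources in [1, Theorem VII.1].

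**Theorem 5.1.** *The class of two-sided separable pairs with positive $ASB$ is identifiable if and only if*

$$(\omega_1,\omega_2)\ne(-\omega_k,-\omega_{k-1}).\tag{1}$$

*This holds whether or not the number of sources is fixed.*

The proof, in Appendix A, applies Lemma 3.2 to the absolute values of the weights.

Theorem VII.1 of [1] is stated without a condition on the alphabet, but its proof divides by $\omega_k^2-\omega_1^2$. Condition (1) holds whenever that number is nonzero, and also for alphabets such as $\{-2,1,2\}$. When (1) fails, as for $\{-1,1\}$, a global change of sign can go undetected.

## VI. Unrestricted Competitors

We return to weights in $\mathcal A_N$. Example 2.2 turns out to be exceptional: the literal reading of [1, Theorem IV.1] is correct for almost every weight vector.

**Theorem 6.1.** *Given $\Omega$ and $N$, there is a finite union $H$ of hyperplanes through the origin with the following property. If $a\in\mathcal A_N\setminus H$ and $S$ is separable, then $aS$ has no other factorization with $N$ sources.*

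The proof is in Appendix B.

**Remark 6.2.** The choice of competitors also matters for the characterization in [1, Theorem III.1], which we have not used. There, $E\in\Omega^{N\times N}$ is invertible, its columns occur in $S$, $ASB(a)>0$, and repeated observations have been deleted. Call an injection $\sigma:\{1,\dots,N\}\to\{1,\dots,T\}$ admissible if

$$b_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(N)})E^{-1}$$

lies in $\mathcal A_N$ and every $x_t$ equals $b_\sigma w$ for some $w\in\Omega^N$.

The vectors $b_\sigma$ with $\sigma$ admissible are exactly the weights of the factorizations containing the columns of $E$, and different $\sigma$ give different vectors. Since $a$ and $x$ determine $S$, the pair $(a,S)$ is unique among those factorizations if and only if exactly one $\sigma$ is admissible. This is the argument of [1]. Example 2.2, with $E$ the identity, shows that the restriction to those factorizations is needed.

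## VII. Conclusions

The criterion of Behr and Munk holds because two irredundant sets of nonnegative weights that generate each other are equal. Separability gives mutual generation, and a positive alphabet separation boundary gives irredundancy. The number of sources, the number of mixtures and the labelling of the weights play no part in this argument.

## Appendix: Proofs

### A. Proof of Theorem 5.1

Assume (1), and let $x=aS=bR$ with both pairs in the class. Put $\alpha=\omega_2-\omega_1$ and $\beta=\omega_k-\omega_{k-1}$. Negating $\Omega,S,R,x$ preserves all hypotheses, so we may assume $\alpha\le\beta$. Since the difference set $\Omega-\Omega$ is symmetric, $ASB(a)>0$ says that

$$\sum_nd_n|a_n|\neq0\quad\text{for every nonzero }d\in(\Omega-\Omega)^N.\tag{2}$$

The same holds for $b$. In particular, the $|a_n|$ are pairwise different, and so are the $|b_n|$.

*Absolute values.* Let $u',v'$ be the minimizing and maximizing vectors for $b$. The extreme vectors occur as columns, so

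$$au=\min_tx_t=bu',\qquad av=\max_tx_t=bv'.\tag{3}$$

Fix $r$. Put $(y,z)=(u,u')$ if $a_r>0$, and $(y,z)=(v,v')$ otherwise. Then $y_r=\omega_1$, and some column $S_{\cdot t}$ is $y$ with this entry changed to $\omega_2$. Computing $|x_t-ay|=|x_t-bz|$ in both factorizations gives

$$\alpha|a_r|=\sum_n|R_{nt}-z_n|\,|b_n|,\tag{4}$$

because the nonzero terms $b_n(R_{nt}-z_n)$ all have the same sign. Take

$$D=\Big\{\frac{\omega-\omega_1}{\alpha},\ \frac{\omega_k-\omega}{\alpha}:\ \omega\in\Omega\Big\}\subset\{0\}\cup[1,\infty).$$

By (4) and its counterpart for $b$, the sets $\{|a_n|\}$ and $\{|b_n|\}$ generate each other. They are irredundant by (2), so Lemma 3.2 shows that they are equal. Relabel the sources of $(b,R)$ for the moment so that $|b_n|=|a_n|$ for all $n$.

*Signs.* Suppose that $I=\{n:b_n=-a_n\}$ is nonempty. All entries of $u+v$ and $u'+v'$ equal $\omega_1+\omega_k$. Adding the equations (3) therefore gives

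$$(\omega_1+\omega_k)\sum_{n\in I}a_n=0.$$

The sum is nonzero by (2), so $\omega_1=-\omega_k$.

Next take $r\in I$ in (4), so that $z_r=\omega_k$. The coefficient of $|b_r|$ is nonzero by irredundancy, and hence is at least $\beta$. Thus $\alpha\ge\beta$, so $\alpha=\beta$ and $\omega_2=-\omega_{k-1}$. This contradicts (1).

Hence $a$ and $b$ have the same entries. In their original increasing order $a=b$, and $ASB(a)>0$ gives $S=R$.

*Necessity.* Suppose that (1) fails. Take any $a$ with $ASB(a)>0$, and let $S$ consist only of the columns required for two-sided separability. Negation exchanges $\omega_1$ with $\omega_k$ and $\omega_2$ with $\omega_{k-1}$. So $(-a,-S)$, with the sources listed in reverse order, belongs to the class and has the same product. Its weights differ from those of $a$, since the $|a_n|$ are nonzero and pairwise different. ∎

### B. Proof of Theorem 6.1

Normalize to $\omega_1=0$ and $\omega_2=1$ as in Section III. For each singular $U\in\Omega^{N\times N}$, choose a hyperplane containing its row space. Let $H$ be the union of these and of the hyperplanes $\{a:aw=aw'\}$ for $w\ne w'\in\Omega^N$.

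Let $(b,R)$ be a factorization of $aS$ with $N$ sources. The unit columns of $S$ give $a=bU$ for some $U\in\Omega^{N\times N}$. As $a\notin H$, the matrix $U$ is invertible, so each of its row sums $s_n$ is at least one. But

$$\sum_nb_ns_n=\sum_na_n=1=\sum_nb_n,$$

so every $s_n$ equals one. Each row of $U$ is therefore a unit vector, and the invertible matrix $U$ is a permutation matrix. Both weight vectors are increasing, so $a=b$. Finally, $a\notin H$ gives $ASB(a)>0$, whence $S=R$. ∎

## References

[1] M. Behr and A. Munk, "Identifiability for blind source separation of multiple finite alphabet linear mixtures," *IEEE Trans. Inf. Theory*, vol. 63, no. 9, pp. 5506–5517, 2017. arXiv:1505.05272.

[2] M. Behr and A. Munk, "Minimax estimation in linear models with unknown finite alphabet design," arXiv:1711.04145. Also listed as "Minimax estimation in linear models with unknown design over finite alphabets."

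[3] M. Behr, C. Holmes and A. Munk, "Multiscale blind source separation," *Ann. Statist.*, vol. 46, no. 2, pp. 711–744, 2018. arXiv:1608.07173.

[4] K. I. Diamantaras and E. Chassioti, "Blind separation of n binary sources from one observation: A deterministic approach," in *Proc. Int. Workshop on Independent Component Analysis and Blind Signal Separation*, Helsinki, 2000.

[5] D. Donoho and V. Stodden, "When does non-negative matrix factorization give a correct decomposition into parts?" in *Advances in Neural Information Processing Systems 16*, 2004.

[6] J. C. Rosales and P. A. García-Sánchez, *Numerical Semigroups*. Springer, 2009.

[7] V. F. Lev and R. Yuster, "On the size of dissociated bases," arXiv:1005.0155, 2010.

[8] T. Bohman, "A sum packing problem of Erdős and the Conway–Guy sequence," *Proc. Amer. Math. Soc.*, vol. 124, pp. 3627–3636, 1996.
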